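# Distributional Cointegration in Any Norm: A Necessary and Sufficient Condition for the Convergence of Fully Modified Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theory for fully modified least squares with a function-valued response and an integrated predictor vector covers finitely many fixed projections. It yields neither confidence bands nor tests on whole response functions. We show that, in any separable Banach space, the estimator converges in distribution at rate $T$ if and only if the regression errors satisfy the central limit theorem in that space. The equivalence holds with two moments, every diverging bandwidth of order $o(T)$, and a dependence condition that is sharp on the logarithmic scale. In a Hilbert space the criterion is automatically met. A calibration based on block sums then gives asymptotically exact simultaneous confidence regions and a consistent test of cointegration. Neither requires spectral conditions, and both are valid uniformly over an unknown drift in the predictors.

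## 1 Introduction

Cointegrating regressions with a function-valued response describe how an entire curve, such as a transformed density, moves with a few integrated predictors. The questions asked of such a model concern whole functions: where a response is positive, whether two responses coincide, and how much probability moves into a tail. We ask when the fully modified estimator converges in distribution in a norm chosen by the analyst, and how its limit can be used.

The closest work is Nam and Seo (2026), hereafter NS, who extend the estimator of Phillips and Hansen (1990) and Phillips (1995) to a Hilbert-valued response. Their main limit theorem, Theorem F.1, gives the rate $T$ and the limiting distribution of each fixed projection. Their Theorem F.2 makes that limit feasible under eigenvalue-spacing and rate conditions. They do not obtain convergence in distribution in the full response space (see their Remark 4) or uniform bands.

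The finite-dimensional theory is well developed. Hansen (1992a) and de Jong and Davidson (2000) prove convergence to stochastic integrals under mixing and near-epoch dependence, and Hansen (1992b) treats predictors with fixed deterministic trends. In Hilbert spaces, Seo (2024) and Nam and Seo (2025), like NS, impose convergence to stochastic integrals as an assumption. Hong, Seo and Seong (2026) give $L^2$ tests of predictability under unknown persistence, with martingale-difference errors.

Uniform inference raises a different problem. Sufficient conditions for central limit theorems in $C[0,1]$ and other Banach spaces are available (Dette, Kokot and Aue, 2020; Heinrichs and Rodríguez, 2026). A cointegrating regression, however, weights the errors by a random walk that depends on those same errors. The usual martingale-transform inequalities for such sums fail in $C[0,1]$.

We show that the central limit theorem for the errors is nevertheless sufficient, and that it is also necessary. The estimator is that of NS, and the results compare as follows, with $a_m$ denoting the approximation coefficients of Section 3.1.

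| | NS | This paper |
|---|---|---|
| Limit law | fixed projections, Hilbert space | in norm, any separable Banach space, with a converse |
| Moments | $4+\delta$ | $2$ |
| Dependence | $\sum a_m<\infty$ | $\sum m^{-1/2}a_m<\infty$ |
| Convergence to stochastic integrals | assumed | proved |
| Bandwidth | $o(\sqrt T)$ | $o(T)$ |
| Calibration | eigenvalue gaps, covariance rates, truncation | any block length $b\to\infty$, $b=o(T)$ |
| Drift allowed in inference | none | arbitrary, uniformly |

The main new tool is an inequality that bounds sample cross-moments by partial sums in any Banach space (Lemma 2). The arguments borrow the spread constant of Alon, Boppana and Spencer (1998), dyadic recursions of the kind used by Peligrad and Utev (2005), and the level-set proof of multiplier inequalities (Ledoux and Talagrand, 1991, Chapter 10). The calibration adapts subsampling (Politis and Romano, 1994). The test follows Shin (1994) and NS, with the regressors held fixed as in Hansen (2000).

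Section 2 shows what fixed projections can miss. Section 3 presents the assumptions, procedures and results, and Section 4 concludes. Formal statements and all proofs are in the Supplementary Appendix.

## 2 What fixed projections miss

Let $\mathcal E$ be a real separable Banach space. We observe $x_0,\dots,x_T\in\mathbb R^d$ and $Y_1,\dots,Y_T\in\mathcal E$ satisfying
$$Y_t=\beta_0+Bx_t+U_t,\qquad \Delta x_t=\mu+v_t.\tag{2.1}$$
The columns $\beta_1,\dots,\beta_d$ of the linear map $B:\mathbb R^d\to\mathcal E$ are the response functions. NS call stationarity of $U_t$ *between-cointegration*. In their model, $Y_t$ is the centered log-ratio transform of a density, $\mathcal E$ is a subspace of $L^2$, and $\mu=0$.

Their assumptions do not control the uniform error, even when the disturbances are bounded, continuous and independent.

**Example 1.** Let $\phi_i\in C[0,1]$ have disjoint supports, zero integrals and supremum norm one. Take $\mu=0$, i.i.d. standard normal $v_t$, and
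$$U_t=\sum_{i\ge16}\frac{\eta_{it}\,\phi_i}{\log\log i},$$
where the $\eta_{it}$ are independent random signs, independent of $(v_t)$. Every $L^2$ projection of the estimator converges at rate $T$.

With probability tending to one, however, some $i\le4^T$ has $\eta_{i1}=\dots=\eta_{iT}$. Then $\|\sum_{t\le T}U_t\|_\infty\ge T/(2\log T)$ for large $T$. By Theorem 1, the uniform error of the estimator is at least of order $1/(\sqrt T\log T)$ along a subsequence.

## 3 Statistical framework

### 3.1 Model and assumptions

Let $(\varepsilon_i)_{i\in\mathbb Z}$ be i.i.d., and write $\|\xi\|_2=(\mathbb E\|\xi\|^2)^{1/2}$. A *shift* is a sequence $\zeta_t=g((\varepsilon_{t+i})_{i\in\mathbb Z})$ in a separable Banach space, with $g$ measurable, $\mathbb E\zeta_0=0$ and $\|\zeta_0\|_2<\infty$. Put $S_n(\zeta)=\sum_{t=1}^n\zeta_t$ and $\zeta_t^{(m)}=\mathbb E[\zeta_t\mid\varepsilon_i,\ |i-t|<m]$, so that $\zeta_t^{(0)}=0$. Define
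$$a_m(\zeta)=\|\zeta_0-\zeta_0^{(m)}\|_2,\qquad \theta(\zeta)=\sum_{m\ge0}\frac{a_m(\zeta)}{\sqrt{m+1}},\qquad \sigma_n(\zeta)=\max_{1\le i\le n}\frac{\|S_i(\zeta)\|_2}{\sqrt i}.$$

**Assumption 1.**

(i) $(v_t,U_t)$ is a shift with $\theta<\infty$, and $\Omega_{xx}=\lim T^{-1}\operatorname{Var}S_T(v)$ is positive definite.

(ii) The kernel $k$ is even, has bounded variation, vanishes outside $[-1,1]$, and is continuous at zero with $k(0)=1$. The bandwidth satisfies $h\to\infty$ and $h/T\to0$.

By Jensen's inequality, $a_m$ is at most the coupling coefficient used by NS, so their Assumption F.1 implies Assumption 1. The condition on $\theta$ holds if $a_m=O(m^{-1/2}(\log m)^{-c})$ for some $c>1$. Proposition 3 shows that $c=1$ is not enough.

With $\Rightarrow$ denoting convergence in distribution, our criterion is
$$T^{-1/2}S_T(U)\ \text{converges in distribution in }\mathcal E.\tag{CLT}$$
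Under Assumption 1, (CLT) holds whenever $\mathcal E$ has type 2 (Lemma 4). This covers Hilbert spaces and the Sobolev spaces $W^{s,p}[0,1]$ with $2\le p<\infty$. The latter embed in $C[0,1]$ when $sp>1$.

For $u\in\mathcal E$ and $y\in\mathbb R^d$, let $uy'$ denote the map $c\mapsto(y'c)u$. Under (CLT), $T^{-1/2}S_T(v,U)$ has a Gaussian limit $(G_x,G_U)$. Put $\Omega_{Ux}=\mathbb E\,G_UG_x'$. For linear $L:\mathbb R^d\to\mathcal E$, let $\gamma_L$ be the law of $G_U-LG_x$. We write $\gamma$ for $\gamma_L$ at $L=\Omega_{Ux}\Omega_{xx}^{-1}$.

### 3.2 Estimation under between-cointegration

Bars denote sample means and tildes denote deviations from them. With $s,t$ ranging over $1,\dots,T$, set
$$A(\zeta,y)=\frac1T\sum_{s\le t}\zeta_ty_s',\quad K^+(\zeta,y)=\frac1T\sum_{s\le t}k\Big(\frac{t-s}h\Big)\zeta_ty_s',\quad K(\zeta,y)=\frac1T\sum_{s,t}k\Big(\frac{t-s}h\Big)\zeta_ty_s'.$$
Let $\check U_t$ be the least-squares residuals of $Y_t$ on $(1,x_t)$, and let $\widehat L=K(\check U,\Delta x)K(\Delta x,\Delta x)^{-1}$. The estimator of NS is
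$$\widehat B=\Big\{\frac1T\sum_t(\tilde Y_t-\widehat L\Delta x_t)\tilde x_t'-K^+(\check U-\widehat L\Delta x,\Delta x)\Big\}\Big(\frac1T\sum_t\tilde x_t\tilde x_t'\Big)^{-1}.\tag{3.1}$$
We set it to zero if an inverse does not exist, an event of vanishing probability.

Our main result, Theorem 1, states that under Assumption 1 with $\mu=0$,
$$T(\widehat B-B)\ \text{converges in distribution in operator norm}\iff\text{(CLT) holds}.$$
The limit is $\mathbf GJ^{-1/2}$. Here $J=\int_0^1W_x^cW_x^{c\prime}$, where $W_x$ is a Brownian motion with covariance $\Omega_{xx}$ and $W_x^c=W_x-\int_0^1W_x$. The $d$ columns of $\mathbf G$ are i.i.d. with law $\gamma$ and independent of $W_x$. In a Hilbert space, conditioning on $W_x$ shows that the projections of this limit are the limits found by NS.

### 3.3 Simultaneous inference for response functions

NS simulate a driftless predictor path. If $d=1$ and $\mu\ne0$ is fixed, their simulated errors have scale $T^{-1}h^{-1/2}$, whereas the actual error is $O_p(T^{-3/2})$. The following procedure uses the observed path instead.

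Fix a continuous seminorm $p$ on $\mathcal E$ and a subspace $\mathcal V\subseteq\mathbb R^d$ of dimension $d_0\ge1$.

**Step 1: Residual block sums.** Compute
$$\widehat U_t=\tilde Y_t-\widehat B\tilde x_t-\widehat L(\Delta x_t-\overline{\Delta x}).$$
For a block length $b$, let $\widehat\gamma$ be the empirical distribution of $b^{-1/2}\sum_{t=i+1}^{i+b}\widehat U_t$ over $i=0,\dots,T-b$.

**Step 2: Critical value.** Let $G_1^*,G_2^*,\dots$ be independent draws from $\widehat\gamma$. Let $\widehat q$ be the conditional $(1-\alpha)$ quantile of
$$\sup_{u\in\mathbb R^{d_0},\,|u|=1}p\Big(\sum_{i\le d_0}u_iG_i^*\Big).\tag{3.2}$$

**Step 3: Confidence region.** With $\operatorname{se}(c)^2=c'(\sum_t\tilde x_t\tilde x_t')^{-1}c$, report
$$p\big((\widehat B-B)c\big)\le\widehat q\,\operatorname{se}(c)\quad\text{for all }c\in\mathcal V.\tag{3.3}$$

Theorem 2 shows that (3.3) has limiting probability $1-\alpha$, uniformly over $\mu\in\mathbb R^d$. The following choices are useful.

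- On $L^2$, the norm with $\mathcal V$ spanned by $(1,-1,0,\dots,0)'$ tests $\beta_1=\beta_2$ in the whole space.
- On $L^2$, $p(u)=\sup_I|I|^{-1/2}|\int_Iu|$ gives simultaneous intervals for the average responses over all subintervals $I$.
- On $C[0,1]$, the supremum norm gives uniform bands.
- On $C[0,1]$, $p(u)=\max u-\min u$ gives conservative bands for implied densities. Let $g_c\propto g_0e^{Bc}$ and $\widehat g_c\propto g_0e^{\widehat Bc}$. The function $\log(\widehat g_c/g_c)$ has a zero and differs from $(\widehat B-B)c$ by a constant. Hence (3.3) gives $|\log(\widehat g_c/g_c)|\le\widehat q\operatorname{se}(c)$ for every positive reference density $g_0$.

### 3.4 Statistical test for between-cointegration

The same draws calibrate a specification test. Define
$$\widehat{\mathcal T}=\sup_{f\in\mathcal E^*,\,\|f\|\le1}\frac1{T^2}\sum_{t=1}^Tf\big(S_t(\widehat U)\big)^2.$$
In a Hilbert space this is the largest-eigenvalue statistic of NS, computed from fully modified residuals.

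Let $\mathbf C$ be the $T\times T$ lower triangular matrix of ones, and let $\mathbf M$ be the residual projection matrix for regression on $(1,x_t)$. Let $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ be the eigenvalues of $T^{-2}\mathbf{CMC}'$. The test rejects when $\widehat{\mathcal T}$ exceeds the conditional $(1-\alpha)$ quantile of
$$\sup_{\|f\|\le1}\sum_i\widehat\lambda_if(G_i^*)^2.\tag{3.4}$$
Theorem 3 establishes asymptotic size $\alpha$ and consistency against an integrated disturbance, both uniformly over $\mu$.

## 4 Concluding remarks

Under Assumption 1, integrated and endogenous predictors place no extra demand on the regularity of the errors. The response functions have a limit law in exactly those norms in which the mean of the errors has one. The associated inference requires no decision about whether the predictors drift.

The theory is asymptotic and retains exact unit roots and full nonstationary rank. It does not cover near-integrated predictors or nonlinear trends, and the converse is proved for $\mu=0$.

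---

# Supplementary Appendix

## A Mathematical preliminaries

### A.1 Notation and cited results

In this section, $C$ depends only on $k$, on dimensions, and on a type constant where one is assumed. The letter $\ell$ ranges over $1,2,4,\dots$.

Let $D_n(\zeta)=\sum_{m\le n}a_m(\zeta)$ and $\sigma_\infty=\sup_n\sigma_n$. Conditional expectation is a contraction, so $a_m\le2a_{m'}$ for $m\ge m'$. When $\theta<\infty$, the definitions give
$$\sum_\ell\frac{D_\ell}{\sqrt\ell}\le C\theta,\qquad D_n\le C\sqrt n\,\theta,\qquad D_n=o(\sqrt n),\qquad\sigma_n\le\sqrt n\,\theta.\tag{A.1}$$
Linear maps of norm at most one increase none of these quantities.

Fix increasing finite-dimensional subspaces $F_n\subset\mathcal E$ with dense union, and let $\pi_n:\mathcal E\to\mathcal E/F_n$ be the quotient maps. Dominated convergence gives $\theta(\pi_nU)\to0$.

We use three known results.

**(R1)** A sequence $\xi_T$ in $\mathcal E$ is tight if and only if $f(\xi_T)$ is tight for each $f\in\mathcal E^*$ and $\sup_T\mathbb P(\|\pi_n\xi_T\|>\epsilon)\to0$ for each $\epsilon>0$ (de Acosta, 1970; Ledoux and Talagrand, 1991, Section 2.1). We apply this to operators column by column.

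**(R2)** Let $d_t$ be a stationary, ergodic, square-integrable vector martingale difference sequence. Then
$$\Big(T^{-1/2}S_{\lfloor T\cdot\rfloor}(d),\ T^{-1}\sum_{s<t}d_td_s'\Big)\Rightarrow\Big(W,\int_0^1dW\,W'\Big),$$
where $W$ is a Brownian motion with covariance $\mathbb E\,d_0d_0'$ (Billingsley, 1999, Theorem 18.3; Kurtz and Protter, 1991, Theorem 2.2).

**(R3)** Let $G$ be centered Gaussian in a separable Banach space, and let $p$ be a continuous seminorm with $\mathbb E\,p(G)>0$. Then $p(G)$ has a continuous distribution function. Indeed, that function is positive and log-concave on $(0,\infty)$ by Borell (1974). There is no atom at zero, because some linear $f$ with $|f|\le p$ has positive variance.

### A.2 Inequalities for shifts

For an integer interval $I$, put $\zeta(I)=\sum_{t\in I}\zeta_t$ and $\zeta^\circ(I)=\mathbb E[\zeta(I)\mid\varepsilon_i,\ i\in I]$. These *localized* sums are independent over disjoint intervals.

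A space has type 2 if $\mathbb E\|\sum\xi_i\|^2\le C\sum\mathbb E\|\xi_i\|^2$ for independent centered $\xi_i$. Its quotients then have type 2 with a common constant.

**Lemma 1.** *Let $\zeta$ be a shift with $\theta=\theta(\zeta)<\infty$.*

*(i) $\|\zeta(I)-\zeta^\circ(I)\|_2\le4D_{|I|}$.*

*(ii) The standard deviation of $\|S_n(\zeta)\|$ is at most $C\sqrt n\,\theta$.*

*(iii) In a space of type 2, $\big\|\max_{i\le n}\|S_i(\zeta)\|\big\|_2\le C\sqrt n\,\theta$.*

*Proof.* (i) If $t\in I$ is at distance $m$ from the complement of $I$, then $\zeta_t^{(m)}$ is a function of $(\varepsilon_i)_{i\in I}$. Conditioning $\zeta_t$ on these innovations therefore changes it by at most $2a_m$ in $L^2$. Each distance occurs at most twice.

(ii) Let $\omega(\xi)$ be the supremum of the standard deviation of $\varphi(\xi)$ over real 1-Lipschitz $\varphi$. Then $|\omega(\xi)-\omega(\xi')|\le\|\xi-\xi'\|_2$. For independent $\xi$ and $\xi'$, the conditional variance formula gives $\omega(\xi+\xi')^2\le\omega(\xi)^2+\omega(\xi')^2$.

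Put $w_\ell=\max_{n\le\ell}\omega(S_n)$. Split a sum of length at most $2\ell$ into two sums of length at most $\ell$, and localize both. This gives $w_{2\ell}\le\sqrt2\,w_\ell+CD_\ell$. Since $w_1\le a_0$, iteration and (A.1) give $w_\ell\le C\sqrt\ell\,\theta$.

(iii) Write $\zeta_t=\sum_\ell(\zeta_t^{(\ell)}-\zeta_t^{(\lfloor\ell/2\rfloor)})$. The term indexed by $\ell$ is centered and has $L^2$ norm at most $3a_{\lfloor\ell/2\rfloor}\le CD_\ell/\ell$. It is independent along each residue class modulo $2\ell$. Apply the type inequality and Doob's inequality within each class, and Cauchy–Schwarz across classes. The term contributes at most $C\sqrt{n\ell}\,D_\ell/\ell$, and (A.1) completes the proof. ∎

The next inequality makes no assumption on the geometry of the space or on the dependence between the two sequences.

**Lemma 2.** *Let $y$ be a real shift and $\zeta$ a Banach-valued shift, both with finite $\theta$. For $1\le j\le T$ and either sign,*
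$$\mathbb E\Big\|\frac1T\sum_{\substack{1\le s,t\le T\\1\le\pm(t-s)\le j}}y_s\zeta_t\Big\|\le C\theta(y)\Big\{\theta(\zeta)+\Big(\frac jT\Big)^{1/3}\sigma_T(\zeta)\Big\}+C\sum_{\ell\le j}\frac{D_\ell(y)}{\sqrt\ell}\sigma_\ell(\zeta).\tag{A.2}$$
*Consequently, for $\Phi\in\{A,K,K^+\}$,*
$$\mathbb E\|\Phi(\zeta,y)\|\le C\theta(y)\{\theta(\zeta)+\sigma_T(\zeta)\}.\tag{A.3}$$
*If $y$ is fixed, and $\zeta$ varies with $T$ so that $\sigma_T(\zeta)\le1$ and $\theta(\zeta)\to0$, then*
$$\mathbb E\|K(\zeta,y)\|+\mathbb E\|K^+(\zeta,y)\|\to0.\tag{A.4}$$

*Proof.* We take the plus sign. For the minus sign, transpose the squares below.

*Decomposition.* Partition the band $\{(s,t)\in\mathbb Z^2:1\le t-s\le j\}$ into maximal dyadic squares $I_i\times I_{i+m}$, where $I_i=\{i\ell+1,\dots,(i+1)\ell\}$.

Such a square lies in the band exactly when $m\ge1$ and $(m+1)\ell-1\le j$, which forces $\ell\le j$. Its parent also lies in the band if $m\ge2$ and $(m+3)\ell-1\le j$. Hence at most three offsets $m$ occur for each $\ell$.

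Fix $\ell$ and $m$. At most two squares meet $[1,T]^2$ without being contained in it. By Cauchy–Schwarz and Lemma 1(iii), each contributes at most $C\theta(y)\sigma_T(\zeta)\ell$ to the unnormalized expectation.

Divide the squares contained in $[1,T]^2$ into two classes according to the parity of $\lfloor i/m\rfloor$. A class has $N\le T/\ell$ squares, and its $2N$ sides are disjoint intervals.

*Localization.* Within a class, replace each product $y(I_i)\zeta(I_{i+m})$ by $y^\circ(I_i)\zeta^\circ(I_{i+m})$. By Lemma 1 and Cauchy–Schwarz, the total $L^1$ error is at most
$$CT\ell^{-1/2}\{D_\ell(y)\sigma_\ell(\zeta)+\theta(y)D_\ell(\zeta)\}.\tag{A.5}$$
What remains has the form $\sum_{i\le N}\eta_i\xi_i$, where $(\eta_i)$ and $(\xi_i)$ are independent i.i.d. sequences and $\tau:=\|\eta_1\|_2\le C\theta(y)\sqrt\ell$.

Any $n$ of the $\xi_i$ have the joint law of localized sums over $n$ adjacent intervals. Undoing the localization gives
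$$\mathbb E\|\xi_1+\dots+\xi_n\|\le\sigma_T(\zeta)\sqrt{n\ell}+4nD_\ell(\zeta),\qquad n\le N.\tag{A.6}$$

*Multipliers.* Write $\eta_i^+=\int_0^\infty\mathbf 1\{\eta_i>u\}\,du$ and $n(u)=\#\{i:\eta_i>u\}$. Since $n(u)$ is an integer,
$$\mathbb E\sqrt{n(u)}\le\mathbb E\,n(u)^{2/3}\le\{N\min(1,\tau^2/u^2)\}^{2/3}.$$
The right side integrates to $4\tau N^{2/3}$, and $\int_0^\infty\mathbb E\,n(u)\,du\le N\tau$. Condition on $(\eta_i)$, apply (A.6) to each level set, and treat $\eta_i^-$ in the same way. We obtain
$$\mathbb E\Big\|\sum_i\eta_i\xi_i\Big\|\le8\tau\{\sigma_T(\zeta)\sqrt\ell\,N^{2/3}+ND_\ell(\zeta)\}\le CT\theta(y)\Big\{\sigma_T(\zeta)\Big(\frac\ell T\Big)^{1/3}+\frac{D_\ell(\zeta)}{\sqrt\ell}\Big\}.$$
Adding (A.5) and the boundary terms, and summing over $\ell\le j$, proves (A.2).

*Consequences.* The diagonal part of $\Phi$ has $L^1$ norm at most $\theta(y)\theta(\zeta)$. The rest of $A$ is the band with $j=T$. Since
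$$k(n/h)=\sum_{j\ge n}\{k(j/h)-k((j+1)/h)\},$$
the rest of $K$ or $K^+$ is a combination of bands with $j\le h$, whose coefficients have bounded absolute sum. This gives (A.3). For (A.4), use $h/T\to0$, the bound $\sigma_\ell(\zeta)\le\min\{1,\sqrt\ell\,\theta(\zeta)\}$, and dominated convergence in the last sum of (A.2). ∎

### A.3 Finite-dimensional limits and the central limit criterion

The following lemma is of a standard kind. We include a proof under the present conditions.

**Lemma 3.** *Let $Z$ be a finite-dimensional shift with $\theta(Z)<\infty$, and let Assumption 1(ii) hold. Then $\Omega=\lim T^{-1}\operatorname{Var}S_T(Z)$ exists. For some matrix $\Lambda$ and a Brownian motion $W$ with covariance $\Omega$,*
$$\big(T^{-1/2}S_{\lfloor T\cdot\rfloor}(Z),\,A(Z,Z)\big)\Rightarrow\Big(W,\int_0^1dW\,W'+\Lambda\Big),\qquad K^+(Z,Z)\to_p\Lambda,\qquad K(Z,Z)\to_p\Omega.$$

*Proof.* Suppose first that $Z=Z^{(m)}$. With $\mathcal F_t=\sigma(\varepsilon_i,\ i\le t)$, put
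$$d_t^i=\mathbb E[Z_{t-i}\mid\mathcal F_t]-\mathbb E[Z_{t-i}\mid\mathcal F_{t-1}].$$
Then $Z_t=\sum_{|i|<m}d_{t+i}^i$. The partial sums of $Z_t$ and of $d_t=\sum_id_t^i$ differ uniformly by $o_p(\sqrt T)$.

Let $w$ be the lag weight of $A$, $K^+$ or $K$. Up to boundary terms of $L^1$ norm $O(T^{-1/2})$, the form is the sum over $i,j$ of
$$T^{-1}\sum_{s,t}w(t-s+i-j)\,d_t^jd_s^{i\prime}.$$
By the ergodic theorem, the terms with $s=t$ add up in the limit to $\Lambda=\sum_{i\ge j}\mathbb E\,d_0^jd_0^{i\prime}$ for $A$ and $K^+$. For $K$ they add up to $\Omega=\mathbb E\,d_0d_0'$.

For $A$, the remaining weights differ from $\mathbf 1\{s<t\}$ at finitely many nonzero lags. The sample covariances at those lags vanish in the limit, so (R2) applies.

For the kernels, the part with $s<t$ is $T^{-1}\sum_td_t^jg_t'$ with $g_t$ predictable. Summation by parts, (R2) and $h/T\to0$ give $\max_t|g_t|=o_p(\sqrt T)$. Replacing $g_t$ by $g_t\mathbf 1\{|g_t|\le\epsilon\sqrt T\}$ leaves a sum of $L^2$ norm $O(\epsilon)$. This part is therefore $o_p(1)$, and so is the part with $s>t$.

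For general $Z$, we have $a_i(Z-Z^{(m)})=a_{\max(i,m)}(Z)$, so $\theta(Z-Z^{(m)})\to0$. By Lemma 1(iii), (A.3) and bilinearity, replacing $Z$ by $Z^{(m)}$ causes errors that vanish as $m\to\infty$, uniformly in $T$. This holds in $L^2$ for the partial-sum process and in $L^1$ for the three forms. The matrices $\Omega$ and $\Lambda$ belonging to $Z^{(m)}$ are therefore Cauchy in $m$, and the limits pass to $Z$ (Billingsley, 1999, Theorem 3.2). ∎

**Lemma 4.** *Under Assumption 1(i), $\|S_T(U)\|=O_p(\sqrt T)$ if and only if $\sigma_\infty(U)<\infty$. Condition (CLT) holds if and only if $\sigma_\infty(\pi_nU)\to0$, and then $T^{-1/2}S_T(v,U)$ has a centered Gaussian limit. In particular, (CLT) holds if $\mathcal E$ has type 2.*

*Proof.* Lemma 1(ii) and Chebyshev's inequality give
$$\mathbb P(\|S_T(\zeta)\|>a\sqrt T)\le\tfrac12\ \Longrightarrow\ \|S_T(\zeta)\|_2\le\{a+C\theta(\zeta)\}\sqrt T.$$
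Taking $\zeta=U$ gives the first claim. Taking $\zeta=\pi_nU$ and using (R1) shows that tightness of $T^{-1/2}S_T(U)$ is equivalent to $\sigma_\infty(\pi_nU)\to0$. Lemma 3 identifies the limit. Under type 2, Lemma 1(iii) gives $\sigma_\infty(\pi_nU)\le C\theta(\pi_nU)\to0$. ∎

## B Asymptotic properties of the estimator

### B.1 Normalization

Constants may now also depend on the law of $v$. Let $\mu=\mu_T$ be an arbitrary sequence. Unless $\mu\equiv0$, assume that $\int k>0$, so that $\kappa:=K(1,1)\sim h\int k$. When $\mu\equiv0$, all terms containing $\mu$ are absent and every matrix $H$ below is the identity.

For $a>0$, let $H_a=(I+a\mu\mu')^{-1/2}$. Then $H_a^2+aH_a\mu\mu'H_a=I$, so $\|H_a\|\le1$ and $|H_a\mu|\le a^{-1/2}$. Define
$$\nu_T=\sqrt TH_T\mu,\qquad z_t=T^{-1/2}H_T(x_t-x_0),\qquad J_T=T^{-1}\sum_t\tilde z_t\tilde z_t'.$$

Pass to a subsequence on which $(H_T,\nu_T)\to(H,\nu)$. Then $H^2+\nu\nu'=I$, and Lemma 3 gives
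$$z_{\lfloor Tr\rfloor}\Rightarrow X(r)=HW_x(r)+\nu r,\qquad J_T\Rightarrow J=\int_0^1X^cX^{c\prime},\qquad X^c=X-\int_0^1X.$$
The matrix $J$ is almost surely invertible. Indeed, if $u'X$ is constant, its quadratic variation vanishes. Then $Hu=0$, hence $\nu'u=0$, hence $u=0$.

Put
$$N(\zeta)=T^{-1/2}\sum_t\zeta_t\tilde z_t',\qquad M(\zeta)=N(\zeta)-\sqrt TK^+(\zeta,\Delta z),\qquad\Xi_T=T(\widehat B-B)H_T^{-1}J_T.$$
Substituting (2.1) in (3.1) and using $\sum_t\tilde x_t=0$ gives the identities
$$\check U_t=U_t-\rho_t,\qquad\rho_t=\bar U+T^{-1/2}N(U)J_T^{-1}\tilde z_t,\tag{B.1}$$
$$\Xi_T=N(U)-\widehat LM(v)-\sqrt TK^+(\check U-\widehat L\mu,\Delta z).\tag{B.2}$$

Summation by parts bounds a kernel-weighted sum of increments by a multiple of the oscillation of the path over $O(h)$ steps. Both $z$ and $T^{-1/2}S(v)$ have continuous limits, and $h/T\to0$. Hence, for any sequence $\zeta$,
$$\|K(\zeta,v)\|+\sqrt T\|K^+(\zeta,\Delta z)\|\le o_p(\sqrt T)\,T^{-1}\sum_t\|\zeta_t\|,\tag{B.3}$$
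where the $o_p$ factor does not depend on $\zeta$.

Summing lag by lag shows that, for a shift $\zeta$,
$$K^+(1,\Delta z)=O_p(h/T),\qquad\|K(\zeta,1)\|_2+\|K^+(\zeta,1)\|_2\le Ch\,\sigma_T(\zeta)/\sqrt T.\tag{B.4}$$
When $\sigma_\infty(\zeta)<\infty$, we therefore have
$$\begin{aligned}N(\zeta)&=A(\zeta,v)H_T+T^{-3/2}\sum_tt\,\zeta_t\nu_T'-T^{-1/2}S_T(\zeta)\bar z',\\ M(\zeta)&=N(\zeta)-K^+(\zeta,v)H_T+o_p(1).\end{aligned}\tag{B.5}$$
For finite-dimensional $\zeta$ with Brownian limit $W_\zeta$, Lemma 3 now gives $M(\zeta)\Rightarrow\int_0^1dW_\zeta X^{c\prime}$. In particular, $M(v)=O_p(1)$.

Finally, put $e_t=H_\kappa\Delta x_t$. By Lemma 3 and (B.4),
$$K(e,e)=H_\kappa(\Omega_{xx}+\kappa\mu\mu')H_\kappa+o_p(1).$$
The eigenvalues of the leading matrix are at least $\min\{1,\lambda_{\min}(\Omega_{xx})\}$. Moreover,
$$\widehat L=K(\check U,e)K(e,e)^{-1}H_\kappa,\qquad K(\check U,e)=K(\check U,v)H_\kappa+K(\check U,1)(H_\kappa\mu)'.\tag{B.6}$$
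It follows that
$$\|\widehat L\|+\sqrt h\,\|\widehat L\mu\|\le O_p(1)\,\|K(\check U,e)\|.\tag{B.7}$$

### B.2 The limit theorem and its converse

**Proposition 1.** *Suppose that Assumption 1 and (CLT) hold, with $\mu_T$ and $k$ as in Section B.1. Every subsequence has a further subsequence along which the following hold for some nonrandom $L$.*

*(i) $\widehat L\to_pL$ and $(\Omega_{Ux}-L\Omega_{xx})H=0$.*

*(ii) $\Xi_T=M(U-Lv)+o_p(1)$.*

*(iii) $(z_{\lfloor T\cdot\rfloor},\Xi_TJ_T^{-1/2})\Rightarrow(X,\mathbf G)$, where the columns of $\mathbf G$ are i.i.d. with law $\gamma_L$ and independent of $X$.*

*Proof.* Lemma 4 gives $\theta(\pi_nU)+\sigma_\infty(\pi_nU)\to0$. By (A.3), Lemma 3 and (R1), the forms $A(U,v)$, $K^+(U,v)$ and $K(U,v)$ are tight, and $K(U,v)\to_p\Omega_{Ux}$ in norm. Summation by parts and (R1) show that $T^{-3/2}\sum tU_t$ is tight. Thus $N(U)$ and $M(U)$ are tight by (B.5), and $\max_t\|\rho_t\|=O_p(T^{-1/2})$.

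By (B.3) and (B.4), $K(\check U,v)\to_p\Omega_{Ux}$ and $K(\check U,1)=O_p(h/\sqrt T)$. Hence $K(\check U,e)=\Omega_{Ux}H_\kappa+o_p(1)$, and (B.6) gives
$$\widehat L=L_T+o_p(1),\qquad L_T=\Omega_{Ux}(\Omega_{xx}+\kappa\mu\mu')^{-1}.$$
The inverse matrices are bounded, so $L_T\to L$ along a subsequence. As in (B.7), $L_T\mu=O(h^{-1/2})$. Therefore
$$(\Omega_{Ux}-L_T\Omega_{xx})H_T=\kappa L_T\mu(H_T\mu)'=O(\sqrt{h/T}),$$
which proves (i).

By (B.1) and (B.2),
$$\Xi_T=M(U)-\widehat LM(v)+\sqrt TK^+(\rho+\widehat L\mu,\Delta z).$$
The term in $\rho$ is $o_p(1)$ by (B.3). The term in $\widehat L\mu$ is $O_p(\sqrt{h/T})$ by (B.4) and (B.7). This proves (ii), and shows that $\Xi_T$ is tight.

Let $f$ be a finite vector of elements of $\mathcal E^*$, and let $W_f$ be the Brownian limit for $f(U_t-Lv_t)$. By (i), $W_f$ is uncorrelated with $HW_x$, and hence independent of $X$. By (ii), $f\Xi_T\Rightarrow\int dW_fX^{c\prime}$ jointly with $z$. Given $X$, this integral has the law of $f\mathbf GJ^{1/2}$. Such projections determine laws on a separable Banach space, so tightness gives (iii). ∎

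For the converse, we show that a large partial sum cannot cancel within the estimator. One half of the sample selects a linear functional, and the other half supplies an independent Gaussian factor.

**Proposition 2.** *Suppose that Assumption 1 holds with $\mu=0$. Let $T\to\infty$ along a subsequence, and let $\pi$, which may depend on $T$, be the identity or one of the $\pi_n$. Suppose that*
$$s_T:=T^{-1/2}\|S_T(\pi U)\|_2=\sigma_T(\pi U)>0,\qquad\theta(\pi U)/s_T\to0.$$
*Then $T\|\pi(\widehat B-B)\|/s_T$ is bounded away from zero in probability.*

*Proof.* Put $\zeta=\pi U/s_T$, so that $\sigma_T(\zeta)=1$ and $\theta(\zeta)\to0$. By (A.3), $N(\zeta)=O_p(1)$, and hence $\max_t\|\pi\rho_t\|/s_T=O_p(T^{-1/2})$. By (A.4) and (B.3), both $K(\pi\check U,v)$ and $K^+(\pi\check U,v)$ are $o_p(s_T)$. Thus (B.2) gives
$$\pi\Xi_T/s_T=N(\zeta)+o_p(1).$$
Since $J_T=O_p(1)$, it suffices to bound the first column of $N(\zeta)$ from below. With $y$ the first coordinate of $v$, that column is
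$$T^{-1}\sum_{s,t}c_{st}y_s\zeta_t,\qquad c_{st}=\mathbf 1\{s\le t\}-(T-s+1)/T.$$

*Independent halves.* Let $n=\lfloor T/2\rfloor$. Form $(y^1,\zeta^1)$ by replacing the innovations after time $n$ with independent copies. Form $(y^2,\zeta^2)$ by replacing those up to time $n$ with further independent copies. These are independent copies of $(y,\zeta)$.

Substitute the first copy at times $t\le n$ and the second at times $t>n$. As in Lemma 1(i), the $L^2$ changes sum to at most $4D_T(y)$ for $y$ and $4D_T(\zeta)$ for $\zeta$. The rows and columns of $(c_{st})$ have bounded variation, so the corresponding weighted sums of either sequence have $L^2$ norm $O(\sqrt T)$, before or after substitution. The $L^1$ change in the column is therefore at most
$$CT^{-1/2}\{D_T(y)+D_T(\zeta)\}\to0.$$

After substitution, the column equals $N_1+N_2+\alpha_1\xi_2-\alpha_2\xi_1$. Here $N_i$ collects the terms with both indices in half $i$, and $\xi_i$ is $T^{-1/2}$ times the sum of $\zeta^i$ over half $i$. The scalar factors are
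$$\alpha_1=T^{-3/2}\sum_{s\le n}(s-1)y_s^1,\qquad\alpha_2=T^{-3/2}\sum_{s>n}(T-s+1)y_s^2.$$

*Choice of a functional.* Since $\|S_T(\zeta)\|_2=\sqrt T$, the triangle inequality gives $\|\xi_2\|_2\ge\frac12-o(1)$. Lemma 1(ii) then gives $\mathbb P(\|\xi_2\|>\frac13)\to1$. From a countable norming subset of the dual unit ball, select the first $f$ with $f(\xi_2)\ge\frac34\|\xi_2\|$.

Condition on the second copy. Then $f$ is fixed, and $f(\zeta^1)$ is a real shift with $\theta\le\theta(\zeta)$. Lemma 1(iii) and (A.3) give $\mathbb E|f(N_1)|+\mathbb E|f(\xi_1)|\le C\theta(\zeta)\to0$. Since $\alpha_2=O_p(1)$, the value of $f$ on the column is
$$f(N_2)+\alpha_1f(\xi_2)+o_p(1).$$

The variable $\alpha_1$ is independent of the second copy and has a nondegenerate normal limit. Hence
$$\limsup_T\mathbb P\{|f(N_2)+\alpha_1f(\xi_2)|\le\delta\}\le\limsup_T\sup_a\mathbb P(|\alpha_1-a|\le4\delta)\le C\delta.$$
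Letting $\delta\to0$ completes the proof. ∎

**Theorem 1.** *Let $\mathcal E$ be any real separable Banach space, and suppose that Assumption 1 holds with $\mu=0$. The following are equivalent:*

*(a) condition (CLT) holds;*

*(b) $T(\widehat B-B)$ converges in distribution in operator norm;*

*(c) $T(\widehat B-B)$ is tight in operator norm.*

*When they hold, $T(\widehat B-B)\Rightarrow\mathbf GJ^{-1/2}$, as defined in Section 3.2. They always hold if $\mathcal E$ has type 2.*

*In every case, $\|\widehat B-B\|=O_p(\{1+\sigma_T(U)\}/T)$. If $\sigma_T(U)\to\infty$, then $T\|\widehat B-B\|/\sigma_T(U)$ is bounded away from zero in probability along a subsequence. Thus $\|\widehat B-B\|=O_p(T^{-1})$ if and only if $\|S_T(U)\|=O_p(\sqrt T)$.*

*Proof.* Under (a), Proposition 1 applies with $H=I$, which forces $L=\Omega_{Ux}\Omega_{xx}^{-1}$. Since $T(\widehat B-B)=\Xi_TJ_T^{-1}$, we obtain (b) and the stated limit. Prokhorov's theorem shows that (b) implies (c).

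Suppose that (a) fails. By Lemma 4 and monotonicity in $n$, there is $\epsilon>0$ with $\sigma_\infty(\pi_nU)>\epsilon$ for all $n$. Let $T_n$ be the first $T$ with $\|S_T(\pi_nU)\|_2>\epsilon\sqrt T$. By (A.1), $\epsilon<\sqrt{T_n}\,\theta(\pi_nU)$, so $T_n\to\infty$. Proposition 2 shows that $T_n\|\pi_n(\widehat B-B)\|$, computed at sample size $T_n$, is bounded away from zero in probability. By (R1), (c) fails. The claim about type 2 is Lemma 4.

The upper bound follows by inserting (A.3) and (B.3) in (B.1), (B.7) and (B.2). If $\sigma_T(U)\to\infty$, then $T^{-1/2}\|S_T(U)\|_2=\sigma_T(U)$ for infinitely many $T$. Proposition 2 applies along these, with $\pi$ the identity. Lemma 4 gives the last statement. ∎

### B.3 Sharpness of the dependence condition

**Proposition 3.** *Let $\mathcal E=\mathbb R$, $d=1$ and $\mu=0$. Let $(v_t,\eta_t)$ be i.i.d. $N(0,I_2)$, and define the two-sided shift*
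$$U_t=\eta_t+\sum_{j\ge2}\psi_j(v_{t-j}-v_{t+j}),\qquad\psi_j=\frac1{j\log j}.$$
*Then $a_m(U)\asymp m^{-1/2}/\log m$, and (CLT) holds with $\gamma=N(0,1)$. If Assumption 1(ii) holds, $k$ is Lipschitz, and $h=O(T^c)$ for some $c<1$, then*
$$T(\widehat B-B)-J_T^{-1}\log\frac{\log T}{\log h}\Rightarrow\mathbf GJ^{-1/2}.$$

*Proof.* The order of $a_m$ follows from $a_m^2=2\sum_{j\ge m}\psi_j^2$.

Let $U^m$ retain only the terms with $j\le m$. Lemma 3 applies to $(v,U^m)$ with $\Omega=I_2$. Since $\psi_j$ decreases and $j\psi_j\to0$, the series $\sum\psi_j\sin j\lambda$ converges uniformly (Zygmund, 1959, Theorem V.1.3). Thus $U-U^m$ is obtained from $v$ by a filter whose operator norm on square-summable sequences is some $\delta_m\to0$.

The variance of a standard Gaussian quadratic form is at most twice the squared Hilbert–Schmidt norm of its matrix. Hence $T^{-1/2}S_T(U-U^m)$ and each $\Phi(U-U^m,v)$, $\Phi\in\{A,K,K^+\}$, have variance at most $C\delta_m^2$. The same argument bounds the variance of $\Phi(U^m,v)$, so its expectation converges to that of its limit.

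Letting $m\to\infty$ gives (CLT) and $A(U,v)-\mathbb EA(U,v)\Rightarrow\int W_x\,dW_U$, jointly with $z$ and $T^{-1/2}S_T(U)$. Here $W_x$ and $W_U$ are independent standard Brownian motions. It also shows that $K(U,v)$ and $K^+(U,v)$ differ from their means by $o_p(1)$.

By antisymmetry, $\mathbb EK(U,v)=0$. Also $\mathbb EA(U,v)=O(\log\log T)$, and
$$\mathbb E\{A(U,v)-K^+(U,v)\}=\sum_{2\le j<T}\Big(1-\frac jT\Big)\{1-k(j/h)\}\psi_j=\log\frac{\log T}{\log h}+o(1).$$

Now $\max_t|\rho_t|=O_p(T^{-1/2}\log\log T)$. By Gaussian tail bounds, the kernel-weighted sums of $v$ are uniformly $O_p(\sqrt{h\log T})$. Hence $K(\rho,v)$, $K^+(\rho,v)$ and $\widehat L$ are $o_p(1)$. By (B.2),
$$\Xi_T=A(U,v)-K^+(U,v)-T^{-1/2}S_T(U)\bar z+o_p(1),$$
and the result follows. ∎

In this example, $h\sim T^{1/4}$ leaves the bias $J^{-1}\log4$. With $h\sim\log T$, the sequence $T(\widehat B-B)$ is not even tight.

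## C Asymptotic approximation for inference

Throughout Sections C and D, $\int k>0$, $b\to\infty$, $b/T\to0$ and $\alpha\in(0,1)$. The law of $(v,U)$ is fixed. To prove a statement uniformly over $\mu$, it suffices to prove it along some further subsequence of every subsequence, for every sequence $\mu_T$. We use the identity
$$\widehat U_t=\tilde U_t-\widehat L\tilde v_t-T^{-1/2}\Xi_TJ_T^{-1}\tilde z_t.\tag{C.1}$$

**Lemma 5.** *Along a subsequence as in Proposition 1, $\widehat\gamma\to\gamma_L$ weakly in probability, and $\int\|u\|^2\,d\widehat\gamma(u)=O_p(1)$.*

*Proof.* Put $\zeta=U-Lv$. By (C.1), uniformly in $t$,
$$\widehat U_t=\zeta_t-(\widehat L-L)v_t+O_p(T^{-1/2}).$$
Let $\xi_i=b^{-1/2}\zeta^\circ(\{i+1,\dots,i+b\})$. By Lemma 1, the root mean square over $i$ of the difference between $\xi_i$ and the $i$th normalized residual block sum is
$$O_p\big(\sqrt{b/T}+\|\widehat L-L\|+D_b(\zeta)/\sqrt b\big)=o_p(1).$$

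The $\xi_i$ have bounded second moments and a common law converging to $\gamma_L$. They are independent when their indices differ by at least $b$. For bounded Lipschitz $\varphi$, the average of $\varphi(\xi_i)$ therefore has mean tending to $\int\varphi\,d\gamma_L$ and variance $O(b/T)$. Countably many such $\varphi$ determine weak convergence. ∎

**Theorem 2.** *Suppose that Assumption 1 and (CLT) hold and that $\int p\,d\gamma>0$. Then*
$$\sup_{\mu\in\mathbb R^d}\big|\mathbb P_\mu\{\text{(3.3) holds}\}-(1-\alpha)\big|\to0.$$

*Proof.* Work along a subsequence as in Proposition 1. We have
$$(\widehat B-B)c=T^{-1}\Xi_TJ_T^{-1}H_Tc,\qquad\operatorname{se}(c)=T^{-1}|J_T^{-1/2}H_Tc|.$$
Let the columns of the nonrandom matrix $O_T$ be an orthonormal basis of $H_T\mathcal V$. We may assume that $O_T$ converges. The matrix $P_T=J_T^{-1/2}O_T(O_T'J_T^{-1}O_T)^{-1/2}$ has orthonormal columns, and
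$$\sup_{0\ne c\in\mathcal V}\frac{p((\widehat B-B)c)}{\operatorname{se}(c)}=\sup_{|u|=1}p(\Xi_TJ_T^{-1/2}P_Tu)\Rightarrow\sup_{|u|=1}p(\mathbf GPu),$$
where $P$ is a function of $X$. By Gaussian rotation invariance, $\mathbf GP$ has $d_0$ i.i.d. columns with law $\gamma_L$.

The law $\gamma_L$ is the convolution of $\gamma$ with a centered Gaussian law. Jensen's inequality gives $\int p\,d\gamma_L\ge\int p\,d\gamma>0$, so the limit has a continuous distribution function by (R3). By Lemma 5, the conditional distribution function of (3.2) converges to it uniformly, in probability. The coverage therefore tends to $1-\alpha$. ∎

## D Testing between-cointegration

**Theorem 3.** *(i) Suppose that Assumption 1 and (CLT) hold and that $\gamma$ is not the point mass at zero. Then the rejection probability of the test in Section 3.4 tends to $\alpha$, uniformly over $\mu$.*

*(ii) Suppose instead that $U_t=U_0+S_t(V)$, where Assumption 1 and (CLT) hold with $V$ in place of $U$. Suppose that $(v_t,f(V_t))$ has a nonsingular long-run covariance matrix for some $f\in\mathcal E^*$. Then the rejection probability tends to one, uniformly over $\mu$.*

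*Proof.* (i) Work along a subsequence as in Proposition 1, and put
$$R_T(r)=T^{-1/2}S_{\lceil Tr\rceil}(\widehat U),\quad W_T(r)=T^{-1/2}S_{\lceil Tr\rceil}(U-Lv),\quad Q_T(r)=T^{-1}S_{\lceil Tr\rceil}(\tilde z).$$
Then $\widehat{\mathcal T}=\sup_{\|f\|\le1}\int_0^1f(R_T)^2$ is the square of a continuous seminorm on $L^2([0,1];\mathcal E)$. By (C.1), uniformly in $r$,
$$R_T(r)=W_T(r)-rW_T(1)-\Xi_TJ_T^{-1}Q_T(r)+o_p(1).$$

Each $W_T(r)$ is tight, and $\mathbb E\|W_T(r)-W_T(r')\|^2=O(|r-r'|+1/T)$. Approximation by step functions shows that $W_T$, and hence $R_T$, is tight in $L^2([0,1];\mathcal E)$.

The projection limits in the proof of Proposition 1 identify the joint limit $(X,R)$. Given $X$, the element $R$ is centered Gaussian. Its covariance is that of $\gamma_L$ multiplied by the kernel
$$C_X(r,r')=\min(r,r')-rr'-Q(r)'J^{-1}Q(r'),\qquad Q(r)=\int_0^rX^c.$$

Let $(\lambda_i,\phi_i)$ be the eigenpairs of this nonzero kernel with $\lambda_i>0$. Given $X$, the elements $G_i=\lambda_i^{-1/2}\int\phi_iR$ are i.i.d. with law $\gamma_L$, and the coefficients of $R$ on the null space vanish almost surely. Parseval's identity gives
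$$\widehat{\mathcal T}\Rightarrow\mathcal T=\sup_{\|f\|\le1}\sum_i\lambda_if(G_i)^2.$$
By (R3), the conditional distribution function $F_X$ of $\mathcal T$ is continuous.

By Lemma 5 and Skorokhod representation, we may assume along a further subsequence that $(z,R_T,\widehat\gamma,\int\|u\|^2d\widehat\gamma)$ converges almost surely. The $\widehat\lambda_i$ are the eigenvalues of the step kernel $T^{-1}(\mathbf{CMC}')_{\lceil Tr\rceil,\lceil Tr'\rceil}$, which converges uniformly to $C_X$. Each eigenvalue converges, as does the trace, so $\sum_i|\widehat\lambda_i-\lambda_i|\to0$.

The version of (3.4) restricted to $i\le n$ converges in conditional law. The omitted terms change it by at most $\sum_{i>n}\widehat\lambda_i\int\|u\|^2d\widehat\gamma$ in conditional mean. Hence the conditional distribution function of (3.4) converges uniformly to $F_X$. Since $F_X(\mathcal T)$ is uniform on $[0,1]$, the rejection probability tends to $\alpha$.

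(ii) The intercept absorbs $U_0$, so take $U_0=0$. Lemma 4 gives $T^{-1}\sum\|U_t\|^2=O_p(T)$, and (B.1) gives the same bound for $\check U$. By (B.3) and (B.6),
$$K(\check U,e)=o_p(T)+O_p(\sqrt{hT})=o_p(T).$$
Then (B.7) gives $\|\widehat L\|+\sqrt h\,\|\widehat L\mu\|=o_p(T)$, and (B.2)–(B.4) give $\Xi_T=N(U)+o_p(T)$. Hence, uniformly in $t$,
$$\widehat U_t=\check U_t-\widehat L\tilde v_t+o_p(\sqrt T).\tag{D.1}$$

The process $T^{-1/2}f(\check U_{\lceil T\cdot\rceil})$ converges to the $L^2$ residual, on $(1,X)$, of the Brownian limit for $f(V)$. Given $W_x$, that limit is a translated nondegenerate Brownian motion, so the residual is almost surely nonzero. By (D.1), $T^{-1}f(R_T)$ converges to the indefinite integral of this residual. Thus $T^{-2}\widehat{\mathcal T}$ is bounded away from zero in probability.

On the other hand, $\sum_i\widehat\lambda_i\le1$. By Markov's inequality and (D.1), the critical value is at most
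$$\alpha^{-1}\int\|u\|^2d\widehat\gamma=O_p(bT+\|\widehat L\|^2)=o_p(T^2).$$
The rejection probability therefore tends to one. ∎
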